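\documentclass[11pt]{article}
\usepackage{a4}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cW}{{\cal W}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cN}{{\cal N}}
\newcommand{\eop}{\hfill$\Box$\medskip}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\Min}{Min}
\DeclareMathOperator*{\Max}{Max}

\title{The orderings for which classical linear\\ vector optimization duality holds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\textbf{Abstract.} We characterize the domination sets $K\subseteq\R^k$ for which every efficient solution of every linear vector optimization problem has a matrix Lagrange multiplier. The set $K$ need not be convex, closed or a cone. The multipliers always exist if and only if each polyhedron that meets $-K$ exactly in the origin can be enlarged, keeping this property, to an intersection of closed half-spaces with linearly independent normals. For cones, this condition is equivalent to strong duality for Isermann's dual at all nonzero right-hand sides. For closed cones, it is equivalent to strong and converse duality for a dual with a vector objective function. When dominance is decided by a voting rule among the objectives, the condition becomes combinatorial. The rule ``strictly better in at least $q$ of $k$ objectives'' satisfies it exactly for $q=1$, $q=k$ and $(q,k)=(2,3)$. For solutions efficient under simple majority, the least quota at which multipliers can always be guaranteed is $k-\log_2k+O(\log\log k)$.

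\section{Introduction and preliminaries}

Vectors are columns, and ``$\leqq$'', ``$\geqq$'' between vectors or matrices are meant entrywise. We write $\supp(y)$ for the set of indices of the nonzero components of $y$, and $[k]=\{1,\ldots,k\}$. A \textit{cone} is a nonempty set closed under multiplication by nonnegative scalars; it need not be convex. The convex cone generated by a set $M$ is $\cone(M)$, and $M^*=\{\lambda:\lambda^Ty\geq0\ \forall y\in M\}$. A \textit{polyhedron} is an intersection of finitely many closed half-spaces. We call a polyhedron a \textit{corner} if it has the form
$$\{y\in\R^k:\Lambda y\geqq\beta\},\quad\mbox{where the rows of $\Lambda$ are linearly independent.}$$
Standard facts from convex analysis are taken from \cite{RC}.

Throughout, $K\subseteq\R^k$ is an arbitrary set with $0\in K\neq\{0\}$, the \textit{domination set}. We write $v\leq_Kw$ if $w-v\in K\backslash\{0\}$. Every nonempty irreflexive translation invariant relation on $\R^k$ arises in this way. The set $\Min(M,K)$ consists of those $\bar v\in M$ for which no $v\in M$ satisfies $v\leq_K\bar v$, and $\Max(M,K)=\Min(M,-K)$. We say that $M\subseteq\R^k$ is \textit{free}, or \textit{$K$-free}, if $M\cap(-K)\subseteq\{0\}$. Thus $\bar v\in M$ is minimal exactly when $M-\bar v$ is free.

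For $L\in\R^{k\times n}$, $A\in\R^{m\times n}$ and $b\in\R^m$, consider the linear vector optimization problem
$$(P)\hspace{0.3cm}\Min_{x\in\cA}Lx,\qquad\cA=\{x\in\R^n_+:Ax=b\}.$$
A point $\bar x\in\cA$ is \textit{efficient} if $L(\cA)-L\bar x$ is free. A matrix $U\in\R^{k\times m}$ is a \textit{multiplier} for $\bar x$ if $\bar x$ is efficient for the Lagrangian $Lx+U(b-Ax)$ on the whole of $\R^n_+$, that is, if
$$(L-UA)(\R^n_+-\bar x)\ \mbox{ is free.}$$
We say that $K$ has the \textit{multiplier property} if, for all $m,n,L,A,b$, every efficient solution of $(P)$ has a multiplier.

The classical duals of $(P)$ are built on such matrices. Isermann \cite{I78} introduced, for $K=\R^k_+$,
$$(D^I)\hspace{0.3cm}\Max_{U\in\cB^I}Ub,\qquad\cB^I=\big\{U\in\R^{k\times m}:(L-UA)(\R^n_+)\mbox{ is free}\big\},$$
for which strong duality requires $b\neq0$ (see \cite{J}). Hamel, Heyde, L\"ohne, Tammer and Winkler \cite{H5} removed this restriction with the set-valued dual
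$$(D^H)\hspace{0.3cm}\Max_{U\in\cB^I}\Big(Ub+\Min\big((L-UA)(\R^n_+),K\big)\Big).$$
Since $\R^n_+\subseteq\R^n_+-\bar x$, every multiplier belongs to $\cB^I$. The multipliers for $\bar x$ are therefore the feasible elements of $(D^H)$ whose value contains $L\bar x$, and the multiplier property is the strong duality statement for $(D^H)$. Bo\c t, Grad and Wanka \cite{BGW} showed that a dual with a vector objective function does equally well whenever $K$ is a nontrivial pointed closed convex cone. Their proof extends to these cones Isermann's theorem \cite{I74} that an efficient solution minimizes $\lambda^TLx$ for some $\lambda$ in $K^{*0}=\{\lambda:\lambda^T\kappa>0\ \forall\kappa\in K\backslash\{0\}\}$. For convex cones that are not closed, efficient points of polyhedra were described lexicographically by Mart\'{\i}nez-Legaz \cite{ML}.

Both $(D^I)$ and $(D^H)$ make sense, and satisfy weak duality, for every $K$. One can thus ask for which orderings they actually work. General domination structures go back to Yu \cite{Y}, and nonconvex ones are common. Majority dominance is one example. Ideal solutions with respect to a convex cone $C$ are another, since they are the efficient solutions for the complement of $-C$ with the origin added. In the latter case duality is known for order complete vector lattices \cite{Z}, and the underlying Hahn--Banach extension property forces the lattice structure \cite{BS,To}. For other nonconvex preferences there are nonlinear scalar duals \cite{RG} and, in voting theory, optimality conditions stated coalition by coalition \cite{Pl,MS}. We know of no earlier criterion for the existence of a single linear multiplier.

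Our main result, Theorem 1, is such a criterion: \textit{$K$ has the multiplier property if and only if every free polyhedron containing the origin lies in a free corner.} Sufficiency is easy. For necessity we apply duality repeatedly to a sequence of test problems and obtain in the limit a cone with the Riesz refinement property. This construction is inspired by the theory of dimension groups \cite{EHS}. The fact about such cones that we need, Lemma 4, is essentially a theorem of Tikuisis \cite{T}; we include a short proof.

When $K$ is a cone, the criterion tells us what should replace $K^{*0}$. Let $K^\#$ be the set of matrices $\Lambda$ with $k$ columns and linearly independent rows such that $\Lambda\kappa$ has a positive component for each $\kappa\in K\backslash\{0\}$. The last requirement says that $\{y:\Lambda y\geqq0\}$ is free. Consider
$$(D)\hspace{0.3cm}\Max_{(\Lambda,U,v)\in\cB}h(\Lambda,U,v),$$
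where
$$\cB=\big\{(\Lambda,U,v)\in K^\#\times\R^{k\times m}\times\R^k:\Lambda v\leqq0\mbox{ and }\Lambda(L-UA)\geqq0\big\}$$
and
$$h(\Lambda,U,v)=Ub+v.$$
Allowing only one row in $\Lambda$ and asking for $\Lambda v=0$ gives the dual of \cite{BGW}.

Section 2 proves the criterion. Section 3 shows that for cones it is equivalent to strong duality for $(D)$, to strong duality for $(D^I)$ with $b\neq0$, and to a matrix form of Isermann's theorem. For closed cones converse duality follows as well. Section 4 determines the voting rules with the multiplier property and measures its failure for quota rules.

\section{The domination sets with the multiplier property}

We begin by showing how a corner produces a multiplier.\medskip

{\bf Lemma 1.} {\it Let $\cA\neq\emptyset$ and $d\in\R^k$, and let the corner $Q=\{y:\Lambda y\geqq\beta\}$ contain $L(\cA)-d$. Then there is $U\in\R^{k\times m}$ with
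$$\Lambda(L-UA)\geqq0\quad\mbox{and}\quad\Lambda(Ub-d)\geqq\beta.$$
If $d=L\bar x$ with $\bar x\in\cA$, then $(L-UA)(\R^n_+-\bar x)\subseteq Q$.}\medskip

{\bf Proof.} For each row $\lambda_i^T$ of $\Lambda$ we have $\lambda_i^TLx\geq\lambda_i^Td+\beta_i$ on $\cA$. Scalar linear programming duality gives $z_i\in\R^m$ with $\lambda_i^TL-z_i^TA\geqq0$ and $z_i^Tb\geq\lambda_i^Td+\beta_i$. As the $\lambda_i$ are linearly independent, some $U$ satisfies $\lambda_i^TU=z_i^T$ for all $i$. This proves the first assertion. The second follows from $(L-UA)(x-\bar x)=(L-UA)x+(Ub-L\bar x)$.\eop

A \textit{refinement in $M$} of an equality $\sum_if_i=\sum_jg_j$ between two nonempty finite sums is a family of elements $c_{ij}\in M$ with $f_i=\sum_jc_{ij}$ and $g_j=\sum_ic_{ij}$. A convex cone $M$, pointed or not, is a \textit{Riesz cone} if every such equality between elements of $M$ has a refinement in $M$.

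Both $\R_+$ and $\R$ are Riesz cones. Indeed, suppose that the sums have $p$ and $p'$ terms and the common value $\tau$. In $\R_+$ take $c_{ij}=f_ig_j/\tau$, or $0$ if $\tau=0$. In $\R$ take $c_{ij}=f_i/p'+g_j/p-\tau/(pp')$. Hence $\R^k\times\R^N_+$ is a Riesz cone, too.

The next lemma supplies the test problems. For $\Gamma\in\R^{N\times k}$ and $U\in\R^{k\times N}$ define the polyhedral cone
$$T(\Gamma,U)=(I-U\Gamma)(\R^k)+U(\R^N_+).$$

{\bf Lemma 2.} {\it Let the polyhedron $Y=\{y:\Gamma y\geqq\beta\}$ contain the origin. There is an instance of $(P)$ with a point $\bar x\in\cA$ such that $L(\cA)=Y$, $L\bar x=0$ and, for every $U\in\R^{k\times N}$,
\begin{itemize}
\item[(a)] $Y\subseteq U\beta+T(\Gamma,U)=(L-UA)(\R^n_+-\bar x)$;
\item[(b)] $T(\Gamma,U)$ spans $\R^k$;
\item[(c)] every equality between two sums of elements of $\{y:\Gamma y\geqq0\}$ has a refinement in $T(\Gamma,U)$.
\end{itemize}}

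{\bf Proof.} Take $x=(y^+,y^-,w)\in\R^{2k+N}_+$ and
$$Lx=y^+-y^-,\qquad Ax=\Gamma(y^+-y^-)-w,\qquad b=\beta,\qquad\bar x=(0,0,-\beta).$$
The point $\bar x$ is feasible because $\beta\leqq0$, and $L(\cA)=Y$. Define the linear map $\pi(y,w)=(I-U\Gamma)y+Uw$. Then $T(\Gamma,U)=\pi(\R^k\times\R^N_+)$ and $\pi(y,\Gamma y)=y$. In particular $\pi$ is onto, which gives (b). Assertion (a) follows from
$$(L-UA)(x-\bar x)=U\beta+\pi(y^+-y^-,w)\quad\mbox{and}\quad y=U\beta+\pi(y,\Gamma y-\beta).$$
For (c), apply $y\mapsto(y,\Gamma y)$ to the given equality, refine the result in $\R^k\times\R^N_+$, and apply $\pi$.\eop

Recall that a convex subcone $G$ of a convex cone $M$ is a \textit{face} if $f,g\in M$ and $f+g\in G$ imply $f,g\in G$. The lineality space $M\cap(-M)$ is a face.\medskip

{\bf Lemma 3.} {\it Let $G$ be a face of a Riesz cone $M$ and let $J=G-G$. Then $M\cap J=G$, the cone $G$ is a Riesz cone, and the image $M/J$ of $M$ modulo $J$ is a pointed Riesz cone.}\medskip

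{\bf Proof.} If $f\in M\cap J$, then $f+g\in G$ for some $g\in G$, so $f\in G$. A refinement in $M$ of an equality between elements of $G$ consists of elements of $G$. If $f,f'\in M$ and $f+f'\in J$, then $f+f'\in G$ and so $f,f'\in G$. Thus $M/J$ is pointed.

An equality in $M/J$ lifts to an equality $\sum_if_i+g=\sum_jf'_j+g'$ in $M$, with $g,g'\in G$. In a refinement of the latter, the terms that add up to $g$ or to $g'$ lie in $G$. The images of the remaining terms refine the original equality.\eop

{\bf Lemma 4.} (cf. \cite{T}) {\it Let $M$ be a pointed Riesz cone in a finite-dimensional space. Every finite set $F\subseteq M$ lies in a cone generated by linearly independent elements of $M$.}\medskip

{\bf Proof.} We work in $V=M-M$ and use induction on $d=\dim V$. The case $d=0$ is trivial.

\textit{Case 1: $M$ has a face $G$ different from $\{0\}$ and $M$.} Let $J=G-G$ and denote classes modulo $J$ by bars. By Lemma 3 the induction hypothesis applies to $G$ and to $M/J$. Choose $e_1,\ldots,e_p\in M$ such that the $\bar e_i$ are linearly independent and generate a cone containing $\bar f$ for every $f\in F$.

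Fix $f\in F$ and write $\bar f=\sum_{i\in H}t_i\bar e_i$, with $t_i>0$ for $i\in H$. Then
$$f+g=g'+\sum_{i\in H}t_ie_i\quad\mbox{for some }g,g'\in G.$$
A refinement provides $f_i,g_i\in M$, for $i\in H\cup\{0\}$, with
$$f=\sum_if_i,\qquad g=\sum_ig_i,\qquad g'=f_0+g_0,\qquad t_ie_i=f_i+g_i\quad(i\in H).$$
Since $G$ is a face, $f_0$ and all the $g_i$ lie in $G$. Replace $e_i$ by $f_i/t_i=e_i-g_i/t_i\in M$ for each $i\in H$. The classes $\bar e_i$ do not change. The cone $\cone\{e_1,\ldots,e_p\}+G$ can only grow, and it now contains $f$.

After doing this for each $f\in F$ in turn, we have $F\subseteq\cone\{e_1,\ldots,e_p\}+F'$ with a finite set $F'\subseteq G$. By induction $F'$ lies in a cone generated by linearly independent elements of $G$. Together with $e_1,\ldots,e_p$ these form the required family.

\textit{Case 2: the only faces are $\{0\}$ and $M$.} Then $M\backslash\{0\}\subseteq\inte(M)$, since a supporting hyperplane at a nonzero point of $M$ would cut out another face. The cone $M^*\subseteq V^*$ is closed, pointed and nonzero, so it is generated by its extreme rays. We first show, by the classical Riesz--Kantorovich formula, that generators of distinct extreme rays are linearly independent.

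Let $\varphi$ and $\psi$ generate distinct extreme rays and put
$$\theta(f)=\inf\{\varphi(f')+\psi(f''):f=f'+f'',\ f',f''\in M\},\qquad f\in M.$$
This function is positively homogeneous and subadditive, and refinement shows that it is superadditive. Hence it extends to a linear functional on $V$. As $\theta$, $\varphi-\theta$ and $\psi-\theta$ belong to $M^*$, the functional $\theta$ is a multiple of both $\varphi$ and $\psi$. Thus $\theta=0$.

Suppose that $\varphi\leq\psi+\chi$ on $M$, with $\chi\in M^*$. For every decomposition $f=f'+f''$ in $M$ we get $\varphi(f)\leq\varphi(f')+\psi(f'')+\chi(f)$. Taking the infimum yields $\varphi\leq\chi$ on $M$. Now a linear dependence among generators of distinct extreme rays would bound one of them, say $\varphi$, on $M$ by a sum of positive multiples of the others. Removing these one at a time leaves $\varphi\leq0$ on $M$, which is impossible.

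Consequently $M^*=\cone\{\varphi_1,\ldots,\varphi_r\}$ with linearly independent $\varphi_i$ and $r\geq1$. By the bipolar theorem,
$$M\backslash\{0\}=\inte(M)=\{y\in V:\varphi_i(y)>0,\ i=1,\ldots,r\}.$$
Complete the $\varphi_i$ to a basis of $V^*$ by $\zeta_{r+1},\ldots,\zeta_d$. For $0<\varepsilon<1/d$ put
$$\chi_i=\varphi_i\ \ (i<r),\qquad\chi_r=\varphi_r-\varepsilon\sum_{j>r}\zeta_j,\qquad\chi_i=\varphi_r+\varepsilon\zeta_i\ \ (i>r),$$
and $\psi_i=\chi_i-\varepsilon\sum_{j=1}^d\chi_j$ for $i=1,\ldots,d$. Then $\varphi_r$ is the average of $\chi_r,\ldots,\chi_d$, and
$$\chi_i=\psi_i+\frac{\varepsilon}{1-d\varepsilon}\sum_{j=1}^d\psi_j.$$
Hence the $\chi_i$ and the $\psi_i$ are bases of $V^*$. If $y\neq0$ and all $\psi_i(y)\geq0$, then all $\chi_i(y)>0$, so $y\in M$. For small $\varepsilon$ every $\psi_i$ is positive on the finite set $F\backslash\{0\}$. The basis of $V$ dual to $\psi_1,\ldots,\psi_d$ is then the required family.\eop

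We can now prove the main result.\medskip

{\bf Theorem 1.} {\it The domination set $K$ has the multiplier property if and only if every free polyhedron containing the origin is contained in a free corner.}\medskip

{\bf Proof.} ``$\Leftarrow$'' If $\bar x$ is efficient, $L(\cA)-L\bar x$ is a free polyhedron containing the origin. It lies in a free corner, and Lemma 1 gives a multiplier.

``$\Rightarrow$'' Let $Y$ be a free polyhedron containing the origin. The point $\bar x$ of Lemma 2 is efficient, so it has a multiplier. By parts (a) and (b) of that lemma there are a point $p$ and a polyhedral cone $T_1$ spanning $\R^k$ such that $p+T_1$ is free and contains $Y$.

Suppose that $T_j=\{y:\Gamma y\geqq0\}$ has been constructed, with $p+T_j$ free and containing $Y$. Apply Lemma 2 to $p+T_j=\{y:\Gamma y\geqq\Gamma p\}$, choose a multiplier $U$, and set $T_{j+1}=T(\Gamma,U)$. The vector $p-U\Gamma p$ lies in the subspace $(I-U\Gamma)(\R^k)\subseteq T_{j+1}$. Therefore
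$$U\Gamma p+T_{j+1}=p+T_{j+1}.$$
This set is free and contains $p+T_j$. We obtain an increasing sequence of cones $T_j$, with the same point $p$ at every step.

Let $M=\bigcup_jT_j$. Then $p+M$ is free. An equality between sums of elements of $M$ involves only elements of some $T_j$, and by Lemma 2(c) it has a refinement in $T_{j+1}$. Hence $M$ is a Riesz cone.

Let $J=M\cap(-M)$. By Lemmas 3 and 4, the image of the finitely generated cone $T_1$ in $\R^k/J$ lies in a cone generated by linearly independent elements of $M/J$. These elements form a basis of $\R^k/J$, because $T_1$ spans $\R^k$. Let $\Lambda y$ be the coordinate vector of the class of $y$ in this basis. Then $\Lambda$ has linearly independent rows and
$$T_1\subseteq\{y:\Lambda y\geqq0\}\subseteq M+J=M.$$
So $\{y:\Lambda y\geqq\Lambda p\}$ is a free corner containing $Y$.\eop

The criterion shows that convexity is sufficient for duality, but not necessary. Part (a) below covers all pointed convex cones, closed or not. Its proof is a form of the lexicographic argument mentioned in Section 1.\medskip

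{\bf Proposition 1.} {\it The set $K$ has the multiplier property if
\begin{itemize}
\item[(a)] $K\backslash\{0\}$ is convex, or
\item[(b)] $K$ is the union of at most three pointed closed convex cones having a common nonzero element.
\end{itemize}}

{\bf Proof.} (a) Let $Y$ be a nonempty polyhedron in an affine space $E$, and let $Z\subseteq E$ be convex and disjoint from $Y$. We show by induction on $\dim E$ that some corner of $E$ contains $Y$ and misses $Z$. If $Z=\emptyset$, take $E$ itself, which is the corner with no inequalities. Otherwise choose a nonconstant affine function $\ell$ with $\ell\geq0$ on $Y$ and $\ell\leq0$ on $Z$. After subtracting its minimum over $Y$, we may assume that $H=\{\ell=0\}$ meets $Y$.

By induction some corner $\{\ell_i\geq0\ \forall i\}$ of $H$ contains $Y\cap H$ and misses $Z\cap H$. Extend the $\ell_i$ affinely to $E$. By linear programming duality there are $t_i\geq0$ with $\ell_i+t_i\ell\geq0$ on $Y$. These inequalities and $\ell\geq0$ define the required corner. Now take $Z=-(K\backslash\{0\})$ and use Theorem 1.

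(b) Let $K_j$ be the cones, $e$ their common nonzero element and $Y$ a free polyhedron containing the origin. A polyhedron meeting $-K_j$ exactly in the origin admits a $\lambda_j\in K_j^{*0}$ that is nonnegative on it (\cite[Lemma 2.2]{H5}, \cite[Lemma 1]{BGW}). The set $\{y:\lambda_j^Ty\geq0\ \forall j\}$ is free and contains $Y$. Since all $\lambda_j^Te>0$, a linear dependence among these at most three vectors expresses one of them as a nonnegative combination of the others. Discarding redundant vectors shows that the set is a corner.\eop

For open domination sets the criterion has a simpler form, and it extends to convex problems.\medskip

{\bf Theorem 2.} {\it Let $K\backslash\{0\}$ be open. Then $K$ has the multiplier property if and only if every maximal free convex set containing the origin is a corner.

If this holds, $C\subseteq\R^n$ is convex and $b$ lies in the relative interior of $A(C)$, then for every efficient solution $\bar x$ of $\Min\{Lx:x\in C,\ Ax=b\}$ there is a matrix $U$ such that $(L-UA)(C-\bar x)$ is free.}\medskip

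{\bf Proof.} By Zorn's lemma every free convex set lies in a maximal one, so sufficiency follows from Theorem 1.

Conversely, assume the multiplier property. Let $M\ni0$ be a maximal free convex set and $E$ its linear span. Take a sequence $(y_j)$ dense in $M$, and free corners $Q_j$ containing $0,y_1,\ldots,y_j$. Each $Q_j\cap E$ is described within $E$ by at most $k$ inequalities $u_{ji}^Ty\geq\beta_{ji}$, with unit vectors $u_{ji}\in E$ and $\beta_{ji}\leq0$. Along a subsequence their number is constant, $u_{ji}\to u_i$ and $\beta_{ji}\to\beta_i\in[-\infty,0]$.

The polyhedron $Q=\{y\in E:u_i^Ty\geq\beta_i\ \forall i\}$ contains $M$, so it has interior points relative to $E$. Each such point satisfies all the inequalities strictly and therefore belongs to some $Q_j$. Closures of free sets are free because $K\backslash\{0\}$ is open. Hence $Q$ is free, and $M=Q$ by maximality. Being a free polyhedron, $M$ lies in a free corner, and by maximality it equals that corner.

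For the last assertion, enclose $\{L(x-\bar x):x\in C,\ Ax=b\}$ in a free corner $\{y:\Lambda y\geqq\beta\}$. The relative interior condition guarantees scalar Lagrange multipliers $z_i$ with
$$\lambda_i^TL(x-\bar x)-z_i^T(Ax-b)\geq\beta_i\quad\forall x\in C.$$
Any $U$ with $\lambda_i^TU=z_i^T$ for all $i$ has the desired property.\eop

{\it Remark 1.} Let $C\subseteq\R^k$ be a pointed closed convex cone and $K=(\R^k\backslash(-C))\cup\{0\}$. The free sets are the subsets of $C$, and the efficient solutions are the ideal solutions with respect to $C$. By Theorem 2 they always have multipliers if and only if $C$ is generated by a basis of $\R^k$. This is the lattice condition of \cite{BS,To,Z}. Thus duality for ideal solutions and duality for Pareto solutions are instances of the same criterion.

\section{Weak, strong and converse duality without convexity}

In this section $K$ is a cone. Suppose that a free corner $\{y:\Lambda y\geqq\beta\}$ contains the origin, and let $\Lambda_0$ consist of the rows with $\beta_i=0$. Every $y$ with $\Lambda_0y\geqq0$ has a positive multiple in the corner, so $\Lambda_0\in K^\#$. By Theorem 1, the multiplier property is therefore equivalent to the following condition.
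\begin{equation}\label{E1}
\begin{array}{c}
\mbox{Every free polyhedron containing the origin}\\
\mbox{lies in $\{y:\Lambda y\geqq0\}$ for some $\Lambda\in K^\#$.}
\end{array}
\end{equation}

{\bf Theorem 3.} (weak duality) {\it If $x\in\cA$ and $d$ is a feasible objective value of $(D)$ or of $(D^I)$, then $Lx\leq_Kd$ does not hold.}\medskip

{\bf Proof.} For $(D)$, the vector $Lx-d=(L-UA)x-v$ lies in the free set $\{y:\Lambda y\geqq0\}$. For $(D^I)$, the vector $Lx-d$ lies in the free set $(L-UA)(\R^n_+)$.\eop

{\bf Theorem 4.} (strong duality) {\it For a cone $K$ the following are equivalent, where (ii)--(iv) refer to all instances of $(P)$.
\begin{itemize}
\item[(i)] $K$ has the multiplier property.
\item[(ii)] For each efficient $\bar x$ there is $\Lambda\in K^\#$ with $\Lambda L\bar x\leqq\Lambda Lx$ for all $x\in\cA$.
\item[(iii)] For each efficient $\bar x$ there is an efficient solution $(\Lambda,U,v)$ of $(D)$ with $L\bar x=Ub+v$.
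\item[(iv)] If $b\neq0$, for each efficient $\bar x$ there is an efficient solution $U$ of $(D^I)$ with $L\bar x=Ub$.
\end{itemize}
In (iii) one necessarily has $\Lambda v=0$.}\medskip

{\bf Proof.} By Theorem 3, a dual feasible element with value $L\bar x$ is automatically efficient.

(i) $\Rightarrow$ (ii). Apply \eqref{E1} to $L(\cA)-L\bar x$.

(ii) $\Rightarrow$ (iii). Apply Lemma 1 with $d=L\bar x$ and $\beta=0$, and put $v=L\bar x-Ub$.

(iii) $\Rightarrow$ (iv). From $v=(L-UA)\bar x$ we get $\Lambda v\geqq0$, hence $\Lambda v=0$. The matrix $U'=U+vb^T/(b^Tb)$ satisfies $U'b=L\bar x$ and $\Lambda U'=\Lambda U$. Thus $(L-U'A)(\R^n_+)\subseteq\{y:\Lambda y\geqq0\}$, and $U'\in\cB^I$.

(iv) $\Rightarrow$ (i). Given any instance and an efficient $\bar x$, add a variable $x_0\geq0$ of cost zero and the equation $x_0=1$. By (iv) there are $U$ and $u\in\R^k$ such that $Ub+u=L\bar x$ and $\{(L-UA)x-x_0u:x\geqq0,\ x_0\geq0\}$ is free. As $u=(L-UA)\bar x$, taking $x_0=1$ shows that $U$ is a multiplier for $\bar x$.\eop

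{\bf Theorem 5.} (converse duality) {\it Let $K$ be a closed cone with the multiplier property. If $(\Lambda,U,v)$ is efficient for $(D)$, then $Ub+v=L\bar x$ for some efficient solution $\bar x$ of $(P)$.}\medskip

{\bf Proof.} Put $d=Ub+v$ and fix $\kappa\in K\backslash\{0\}$. Suppose first that $\cA=\emptyset$. Farkas' lemma gives $z$ with $A^Tz\leqq0$ and $b^Tz>0$. Choose $e$ with $\Lambda e=(1,\ldots,1)^T$. For large $t>0$ the triple
$$\big(\Lambda,\ U+tez^T,\ v+\kappa-t(b^Tz)e\big)$$
is feasible and has value $d+\kappa$. This contradicts efficiency, so $\cA\neq\emptyset$.

Suppose now that $d\notin L(\cA)$. The set $L(\cA)-d$ lies in $\{y:\Lambda y\geqq0\}$, and hence so does its recession cone $R$. Both sets are therefore free. We claim that $L(\cA)-d-\varepsilon\kappa$ misses $-K$ for all small $\varepsilon>0$. Otherwise there are $\varepsilon_j\downarrow0$ and $y_j\in L(\cA)$ with $y_j-d-\varepsilon_j\kappa\in-K$. If $(y_j)$ has a bounded subsequence, closedness of $K$ gives a nonzero element of $(L(\cA)-d)\cap(-K)$. If not, normalizing gives a unit vector in $R\cap(-K)$. Both are impossible.

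Fix such an $\varepsilon$ and put $d'=d+\varepsilon\kappa$. The union of $R$ and all positive multiples of $L(\cA)-d'$ is free, and it is a polyhedral cone by \cite[Theorem 19.7]{RC}. By \eqref{E1} it lies in $\{y:\Lambda'y\geqq0\}$ for some $\Lambda'\in K^\#$. Lemma 1 gives $U'$ with $(\Lambda',U',d'-U'b)\in\cB$. Thus $d\leq_Kd'\in h(\cB)$, a contradiction. Hence $d=L\bar x$ for some $\bar x\in\cA$, and $\bar x$ is efficient by Theorem 3.\eop

Theorems 4 and 5 together give the following extension of \cite[Corollary 1]{BGW}, along with its converse.\medskip

{\bf Corollary 1.} {\it For a closed cone $K$, the equality $\Min(L(\cA),K)=\Max(h(\cB),K)$ holds for all instances of $(P)$ if and only if \eqref{E1} holds.}\medskip

{\it Remark 2.} Closedness cannot be dropped from Theorem 5. Take $K$ as in Remark 1 with $C=\R^2_+$, let $L=I$ and impose $x_1+x_2=1$. Then $(P)$ has no efficient solution, whereas $0\in h(\cB)\subseteq-\R^2_+$, so $0$ is a maximal dual value.\medskip

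{\it Remark 3.} For cones, multipliers can be missing only at degenerate solutions. Suppose that some columns indexed by $B\subseteq\supp(\bar x)$ form a basis $A_B$ of $\R^m$, and put $U=L_BA_B^{-1}$. Then every element of $(L-UA)(\R^n_+-\bar x)$ is the image under $L$ of a feasible direction at $\bar x$. So $U$ is a multiplier whenever $\bar x$ is efficient.

\section{Duality for voting rules}

Let $\cW$ be a nonempty family of nonempty subsets of $[k]$, none of which contains another. Its members are the \textit{minimal winning coalitions} of objectives. One outcome dominates another if it is strictly better in all objectives of some coalition, so the domination set is the cone
$$K_\cW=\{0\}\cup\{y\in\R^k:\exists S\in\cW\mbox{ with }y_i>0\ \forall i\in S\}.$$
If $\cW$ consists of all sets with $q$ elements, we write $K_q$. The cone $K_k$ gives weak Pareto efficiency, $K_1$ gives ideal solutions, and $K_{\lfloor k/2\rfloor+1}$ gives simple majority. By ${\bf 1}_S$ we denote the incidence vector of $S$. The following is the familiar coalitionwise optimality condition (cf. \cite{Pl,MS}).\medskip

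{\bf Lemma 5.} {\it A convex cone $T$ is $K_\cW$-free if and only if for every $S\in\cW$ there is a nonzero $\lambda\in T^*\cap\R^k_+$ with $\supp(\lambda)\subseteq S$.}\medskip

{\bf Proof.} Such a $\lambda$ is negative on the open convex cone $\{y:y_i<0\ \forall i\in S\}$, so $T$ misses this cone. Conversely, separating $T$ from this cone produces such a $\lambda$.\eop

A \textit{double cover} in $\cW$ consists of a nonempty set $X\subseteq[k]$ and two disjoint subfamilies $\cP,\cN\subseteq\cW$, each of which covers $X$, such that
\begin{equation}\label{E2}
S\cap X\not\subseteq S'\quad\mbox{for all distinct }S,S'\in\cP\cup\cN.
\end{equation}
Similar two-colourings govern linear independence of sign patterns \cite{KLM}.\medskip

{\bf Theorem 6.} {\it The cone $K_\cW$ has the multiplier property if and only if there is no double cover in $\cW$.}\medskip

{\bf Proof.} ``$\Leftarrow$'' Let $Y\ni0$ be a free polyhedron. The convex cone $T=\cone(Y)$ is free. By Lemma 5 there is a finite set $E\subseteq(T^*\cap\R^k_+)\backslash\{0\}$ such that each $S\in\cW$ contains the support of some element of $E$. Choose $E$ minimal with this property. Then each $\mu\in E$ has a coalition $S_\mu\in\cW$ that contains the support of $\mu$ and of no other element of $E$.

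The set $\{y:\mu^Ty\geq0\ \forall\mu\in E\}$ is free and contains $Y$, so by Theorem 1 it suffices to prove that $E$ is linearly independent. A dependence has the form
$$\sum_{\mu\in E_1}t_\mu\mu=\sum_{\mu\in E_2}t_\mu\mu,$$
with positive coefficients and disjoint nonempty sets $E_1,E_2\subseteq E$. Let $X$ be the support of this vector. The families $\{S_\mu:\mu\in E_1\}$ and $\{S_\mu:\mu\in E_2\}$ are disjoint, and each covers $X$. For distinct $\mu,\nu\in E_1\cup E_2$, the set $S_\mu\cap X$ contains $\supp(\mu)$ and so is not contained in $S_\nu$. This is a double cover, contrary to the hypothesis.

``$\Rightarrow$'' Suppose that $X,\cP,\cN$ form a double cover. For $S\in\cP$ define a vector $\mu_S$ with support $S\cap X$, whose component at $i\in S\cap X$ is the reciprocal of the number of members of $\cP$ containing $i$. Define $\mu_S$ for $S\in\cN$ in the same way, using $\cN$. Then
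\begin{equation}\label{E3}
\sum_{S\in\cP}\mu_S={\bf 1}_X=\sum_{S\in\cN}\mu_S.
\end{equation}
For all other $S\in\cW$ put $\mu_S={\bf 1}_S$. Let $C=\cone\{\mu_S:S\in\cW\}$. By Lemma 5 the polyhedral cone $C^*$ is free.

Fix $S\in\cP\cup\cN$. By \eqref{E2}, and because no member of $\cW$ contains another, $\mu_S$ is the only generator of $C$ supported in $S$. The elements of $C$ supported in $S$ thus form the ray $\R_+\mu_S$. They also form a face of $C$, so this ray is extreme.

If the multiplier property held, \eqref{E1} would give $\Lambda\in K_\cW^\#$ with $C^*\subseteq\{y:\Lambda y\geqq0\}$. The cone $C'$ generated by the rows of $\Lambda$ then lies in $C$. By Lemma 5 it contains a nonzero vector supported in each coalition, hence it contains $\mu_S$ for all $S\in\cP\cup\cN$. These vectors generate distinct extreme rays of $C$, and therefore of $C'$. So they are positive multiples of distinct rows of $\Lambda$, and their linear independence contradicts \eqref{E3}.\eop

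{\bf Corollary 2.} {\it
\begin{itemize}
\item[(a)] If $K_\cW$ has the multiplier property, the vectors ${\bf 1}_S$, $S\in\cW$, are linearly independent. In particular $|\cW|\leq k$.
\item[(b)] $K_q$ has the multiplier property if and only if $q=1$, $q=k$ or $(q,k)=(2,3)$.
\end{itemize}}

{\bf Proof.} (a) The coalitions with positive and with negative coefficients in a linear dependence have the same union $X$, and they form a double cover.

(b) By \eqref{E2}, both families of a double cover have at least two members. So there is none for $q=k$ or $(q,k)=(2,3)$. There is none for $q=1$ because the coalitions are disjoint. For $2\leq q\leq k-2$ we have $|\cW|>k$. For $q=k-1$ and $k\geq4$, any two disjoint pairs of coalitions form a double cover of $[k]$.\eop

{\it Remark 4.} For majority among three objectives, $K_2^{*0}$ is empty, so the duals based on a single weight vector have no feasible elements. Nevertheless $(D)$ and $(D^H)$ satisfy strong duality, and so does $(D^I)$ for $b\neq0$. A typical element of $K_2^\#$ has the rows $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$.\medskip

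When duality fails for $K_q$, one may try to restore it by raising the quota in the Lagrangian problem. Let $\sigma(k,q)$ be the largest $s\in\{0,\ldots,k-1\}$ such that every $K_q$-efficient solution of every instance of $(P)$ has a multiplier with respect to $K_{k-s}$. The value $s=0$ qualifies by Proposition 1(a), and the multiplier property would mean that $s=k-q$ qualifies. For majority-type rules the true value is only logarithmic in $k$.\medskip

{\bf Theorem 7.} {\it Let $1\leq q<k$ and $\rho=1-q/k$. Then
$$\sigma(k,q)\leq\frac{\ln k}{\ln(1/\rho)}.$$
Moreover, for each $\delta\in(0,1/2)$ there is $k_0$ such that, whenever $k\geq k_0$ and $\delta\leq q/k\leq1-\delta$,
$$\sigma(k,q)\geq\left\lfloor\frac{\ln k-4\ln\ln k}{\ln(1/\rho)}\right\rfloor.$$
In particular, $\sigma(k,\lfloor k/2\rfloor+1)=\log_2k+O(\log\log k)$.}\medskip

{\bf Proof.} \textit{Upper bound.} Put $s=\sigma(k,q)$ and suppose that $k\rho^s<1$. In any family of $q$-element subsets of $[k]$, some index belongs to at least a fraction $q/k$ of the members. Choosing indices greedily, we see that every family of at most $k$ such subsets is met by a single set of $s$ indices.

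Let $\Gamma$ have the rows ${\bf 1}_S^T$, $|S|=q$. The cone $\{y:\Gamma y\geqq0\}$ is $K_q$-free. By Lemma 2 there is a matrix $U$, with columns $u_S$, such that $T(\Gamma,U)$ is $K_{k-s}$-free. Let $X\subseteq[k]$ have $s$ elements. Lemma 5 gives a nonzero $\mu\in T(\Gamma,U)^*$ that vanishes on $X$. Then $\mu^T(I-U\Gamma)=0$ and $\mu^TU\geqq0$, that is,
$$\mu=\sum_{|S|=q}(\mu^Tu_S){\bf 1}_S,\qquad\mu^Tu_S\geq0.$$
Hence $\mu^Tu_S=0$ whenever $S$ meets $X$, while $\mu^Tu_S>0$ for at least one $S$.

For $j=1,\ldots,k+1$ in turn, apply this to a set $X$ meeting $S_1,\ldots,S_{j-1}$. We obtain $\mu_j$ and $S_j$ with $\mu_j^Tu_{S_j}>0$ and $\mu_j^Tu_{S_i}=0$ for $i<j$. The matrix $(\mu_j^Tu_{S_i})$ of order $k+1$ is triangular with positive diagonal. But its rank is at most $k$, a contradiction.

\textit{Lower bound.} Let $s$ be the asserted bound, $t=\lfloor k/\ln k\rfloor$ and $a=k-q-t$. For large $k$ we have $0\leq s\leq\delta^{-1}\ln k<a$ and $\rho^s\geq(\ln k)^4/k$. A uniformly random $a$-element subset of $[k]$ contains a given $s$-element set with probability at least
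$$\Big(\frac{a-s}{k}\Big)^s=\rho^s\Big(1-\frac{t+s}{\rho k}\Big)^s\geq c\,\frac{(\ln k)^4}{k}.$$
Here $c>0$ depends only on $\delta$, because $(t+s)/(\rho k)=O(1/\ln k)$ and $s=O(\ln k)$. Draw $t$ such subsets independently. The expected number of $s$-element sets contained in none of them is at most
$$k^s\exp\Big(-\frac{ct(\ln k)^4}{k}\Big)\leq\exp\Big(\frac{(\ln k)^2}{\delta}-\frac c2(\ln k)^3\Big)<1$$
for large $k$. So there are $a$-element sets $B_1,\ldots,B_t$ such that every $s$-element set lies in one of them.

Now let $\bar x$ be $K_q$-efficient and put $T=\cone(L(\cA)-L\bar x)$. For $j=1,\ldots,t$ in turn, choose a nonzero $\lambda_j\in T^*\cap\R^k_+$ vanishing on $B_j\cup\{i_1,\ldots,i_{j-1}\}$, and then choose $i_j\in\supp(\lambda_j)$. Lemma 5 permits this, since fewer than $k-q$ indices are excluded. The components at $i_1,\ldots,i_t$ show that the $\lambda_j$ are linearly independent. Thus $Q=\{y:\lambda_j^Ty\geq0\ \forall j\}$ is a corner containing $T$.

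If $y$ has at least $k-s$ negative components, all its other indices lie in some $B_j$, and then $\lambda_j^Ty<0$. Hence $Q$ is $K_{k-s}$-free, and Lemma 1 gives the multiplier.

For $q=\lfloor k/2\rfloor+1$ we have $\ln(1/\rho)=\ln2+O(1/k)$, which gives the last assertion.\eop

\section{Conclusions}

The existence of matrix multipliers for all linear vector optimization problems in $\R^k$ is decided by one geometric property of the domination set: free polyhedra through the origin must fit into free corners. For the pointed closed convex cones treated in \cite{BGW} the corner can be a half-space, so one weight vector is enough. For a general cone, Theorem 4 shows that Isermann's dual works for all $b\neq0$ exactly when every efficient solution can be certified by linearly independent weight vectors. For closed cones with this property,
$$\Min(L(\cA),K)=\Max(h(\cB),K)$$
holds for every right-hand side.

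Among quota rules, the only case with multipliers besides weakly efficient and ideal solutions is majority among three objectives. With many objectives, there are majority-efficient solutions such that, for every choice of $U$, some point of $\R^n_+$ strictly improves all but about $\log_2k$ components of the Lagrangian.

\begin{thebibliography}{99}
\bibitem{BS} W.E. Bonnice, R.J. Silverman: \textit{The Hahn--Banach extension and the least upper bound properties are equivalent}, Proc. Amer. Math. Soc. 18 (1967).
\bibitem{BGW} R.I. Bo\c t, S.-M. Grad, G. Wanka: \textit{Classical linear vector optimization duality revisited}, arXiv:1005.1151 (2010).
\bibitem{EHS} E.G. Effros, D.E. Handelman, C.-L. Shen: \textit{Dimension groups and their affine representations}, Amer. J. Math. 102 (1980).
\bibitem{H5} A.H. Hamel, F. Heyde, A. L\"ohne, C. Tammer, K. Winkler: \textit{Closing the duality gap in linear vector optimization}, J. Convex Anal. 11 (2004).
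\bibitem{I74} H. Isermann: \textit{Proper efficiency and the linear vector maximum problem}, Oper. Res. 22 (1974).
\bibitem{I78} H. Isermann: \textit{On some relations between a dual pair of multiple objective linear programs}, Z. Oper. Res. 22 (1978).
\bibitem{J} J. Jahn: \textit{Duality in vector optimization}, Math. Programming 25 (1983).
\bibitem{KLM} V. Klee, R. Ladner, R. Manber: \textit{Signsolvability revisited}, Linear Algebra Appl. 59 (1984).
\bibitem{ML} J.E. Mart\'{\i}nez-Legaz: \textit{Characterizations of efficient solutions under polyhedrality assumptions}, Mathematics Preprint Series 75, Universitat de Barcelona (1990).
\bibitem{MS} R.D. McKelvey, N. Schofield: \textit{Generalized symmetry conditions at a core point}, Econometrica 55 (1987).
\bibitem{Pl} C.R. Plott: \textit{A notion of equilibrium and its possibility under majority rule}, Amer. Econ. Rev. 57 (1967).
\bibitem{RC} R.T. Rockafellar: \textit{Convex Analysis}, Princeton University Press (1970).
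\bibitem{RG} A.M. Rubinov, R.N. Gasimov: \textit{Scalarization and nonlinear scalar duality for vector optimization with preferences that are not necessarily a pre-order relation}, J. Global Optim. 29 (2004).
\bibitem{T} A. Tikuisis: \textit{Finite-dimensional ordered vector spaces with Riesz interpolation and Effros--Shen's unimodularity conjecture}, J. Aust. Math. Soc. 101 (2016).
\bibitem{To} T.-O. To: \textit{The equivalence of the least upper bound property and the Hahn--Banach extension property in ordered linear spaces}, Proc. Amer. Math. Soc. 30 (1971).
\bibitem{Y} P.L. Yu: \textit{Cone convexity, cone extreme points, and nondominated solutions in decision problems with multiobjectives}, J. Optim. Theory Appl. 14 (1974).
\bibitem{Z} J. Zowe: \textit{A duality theorem for a convex programming problem in order complete vector lattices}, J. Math. Anal. Appl. 50 (1975).
\end{thebibliography}

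\end{document}
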